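# A Short Proof of Exact Coverage for Generalized Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi, Glynn and Namkoong showed that maximizing and minimizing a Hadamard differentiable functional over an $f$-divergence ball of radius $\rho/n$ around the empirical distribution gives a confidence interval with limiting coverage $\mathbb P(\chi_1^2\le\rho)$. They deduced the same for the optimal value of a stochastic program. We give short proofs of both forms of this theorem, for all the divergences, Donsker classes and losses that they allow. One deterministic inequality, proved by Cauchy–Schwarz, gives the variance expansion uniformly and almost surely. For optimal values, a direct localization then finishes the proof. For general functionals, we write every reweighting in the ball as a bounded multiple of a difference of two typical Gaussian weight vectors.

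## 1 Introduction

Consider the stochastic program

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad \mathbb E_{P_0}[\ell(x;\xi)],
$$

where $P_0$ is known only through an i.i.d. sample $\xi_1,\dots,\xi_n$ with empirical distribution $\widehat P_n$. We want a confidence interval for its optimal value $T_{\rm opt}(P_0)$, where $T_{\rm opt}(P):=\inf_{x\in\mathcal X}\mathbb E_P[\ell(x;\xi)]$. More generally, we want one for $T(P_0)$ when $T$ is any smooth real-valued functional.

Generalized empirical likelihood builds such an interval by reweighting the sample. For a convex $f$, write $D_f(P\|Q)=\int f(dP/dQ)\,dQ$. Fix $\rho>0$ and set

$$
\mathcal P_n:=\Big\{P\ll\widehat P_n: D_f(P\|\widehat P_n)\le\frac\rho n\Big\},\qquad C_n:=\{T(P):P\in\mathcal P_n\},
$$

with endpoints $l_n:=\inf C_n$ and $u_n:=\sup C_n$. The main theorem of Duchi, Glynn and Namkoong [5] is the exact coverage statement

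$$
\lim_{n\to\infty}\mathbb P\big(l_n\le T(P_0)\le u_n\big)=\mathbb P(\chi_1^2\le\rho). \tag{1}
$$

They prove it for Hadamard differentiable $T$ [5, §7.2] and specialize it to $T_{\rm opt}$ [5, §3.1]. We keep their plan, which is to solve the problem for a mean and then show that $T$ is nearly a mean on $\mathcal P_n$. Our contribution is a shorter argument for each step.

1. We bound the error in the variance expansion by a constant times the largest centered observation divided by $n$. The bound holds for every sample (Lemma 1). The uniform expansion of [5, §7.1] follows at once, almost surely and with no Donsker hypothesis.
2. We prove (1) for $T_{\rm opt}$ directly, without differentiating the functional (Theorem 1).
3. We prove (1) for Hadamard differentiable $T$ (Theorem 2). An elementary fact about sets of Gaussian measure at least $1/2$ places the whole rescaled ball near one compact set of tangent directions.

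The table compares the two proofs.

| Step | In [5, Appendices A–C] | Here |
|---|---|---|
| Expansion for a mean | Huber approximation, three nested sets, a Lagrangian dual, a good event | Cauchy–Schwarz and one test vector |
| Euclidean bound on the weights | A separate lemma | The same inequality |
| Uniform expansion | Marginal convergence, tightness, a Glivenko–Cantelli theorem for squares | The same inequality |
| Linearizing a general $T$ | Equicontinuity, near-maximizers, Prohorov's theorem, the delta method | The multiplier central limit theorem and Fubini's theorem |
| Linearizing $T_{\rm opt}$ | The general case and a Danskin theorem | The Lipschitz condition |

Beyond basic probability, each theorem uses one textbook central limit theorem, stated as Lemmas 2 and 3. The first is also used in [5], and the second is not. Neither concerns divergences or data-dependent weights, so all uniformity over $\mathcal P_n$ is proved here.

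The printed statements in [5] leave three conditions implicit. We make them explicit, and show in Section 4.2 that the statements are false without them.

### Background and prior work

Empirical likelihood, the case $f(t)=2(t-1-\log t)$, is due to Owen [9, 10]. Bertail [1] and Bertail, Gautherat and Harari-Kermadec [2] study Hadamard differentiable functionals. Their results use uniform entropy conditions, and [5, §7.2] points out a gap in their argument. Lam [7] obtains guarantees uniform over Donsker classes for Owen's divergence.

Two later treatments cover parts of the theorem. Blanchet and Shapiro [3] derive the limit law of the robust optimal value concisely, using duality and the delta method of Shapiro [11]. They allow other radii and twice continuously differentiable $f$, but require bounded losses. Namkoong [8] works directly with the weights and allows nonsmooth targets, but only functions of a finite-dimensional mean. The proof in [5] is the only earlier one we know for arbitrary Donsker classes and general smooth divergences.

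The closest precursor of Lemma 1 is the deterministic bound of Duchi and Namkoong [6, Theorem 1] for the $\chi^2$-divergence. Upper bounds of the same shape are known for the Kullback–Leibler divergence [13]. Our weighted Cauchy–Schwarz step comes from a standard proof of Pinsker's inequality [14, Lemma 2.5], and test vectors proportional to the centered data appear in [3, 5, 6]. The localization in Theorem 1 is the usual one from M-estimation. Lemma 4 is a variant of the known Gaussian form of Steinhaus's theorem; see Song [12, Lemma 1.2]. We have not seen Lemma 1 stated for general $f$, or a Steinhaus argument used in empirical likelihood.

**Notation.** We write $Ph=\mathbb E_P[h(\xi)]$, $G_n=\sqrt n(\widehat P_n-P_0)$ and $s_n^2(h)=\operatorname{Var}_{\widehat P_n}(h)$. The all-ones vector is $\mathbf 1$, and $\gamma_n$ is standard Gaussian measure on $\mathbb R^n$. Weak convergence ($\Rightarrow$) and $o_P(1)$ refer to outer probability $\mathbb P^*$, with independent variables realized as coordinates of a product space [16]. Every coverage limit holds for both inner and outer probability.

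### Outline

Section 2 gives the expansion and reduces coverage to a linearization property. Section 3 treats optimal values, and Section 4 treats general functionals. The three main proofs are in Appendices A–C, of which the last two are independent of each other.

## 2 Generalized Empirical Likelihood and Variance Expansions

The following condition, taken from [5], is in force throughout.

**Assumption A.** The function $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ is convex and has three derivatives near $1$, with $f(1)=f'(1)=0$ and $f''(1)=2$.

Put $f=+\infty$ on $(-\infty,0)$, and define

$$
V_n:=\Big\{v\in\mathbb R^n:\ \mathbf 1^\top v=0,\ \sum_{i=1}^n f(1+v_i)\le\rho\Big\},\qquad
P_v:=\frac1n\sum_{i=1}^n(1+v_i)\delta_{\xi_i}.
$$

The set $V_n$ is convex and nonrandom, and $\mathcal P_n=\{P_v:v\in V_n\}$. This holds even when observations are tied, since averaging $v$ over tied indices preserves $P_v$ and cannot increase $\sum_i f(1+v_i)$.

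### 2.1 Expansions for Means

**Lemma 1.** *There is a constant $c$, depending only on $f$, such that for every $n$ and every $z\in\mathbb R^n$ with $\mathbf 1^\top z=0$,*

$$
\Big|\sup_{v\in V_n}v^\top z-\sqrt\rho\,\|z\|_2\Big|\le c\rho\,\|z\|_\infty. \tag{2}
$$

*Moreover, $\|v\|_2\le R:=\sqrt\rho+c\rho$ for every $v\in V_n$.*

The proof is in Appendix A. Taking $z_i=h(\xi_i)-\widehat P_nh$ and dividing by $n$ gives, for every function $h$ and every sample,

$$
\sup_{P\in\mathcal P_n}Ph=\widehat P_nh+\sqrt{\frac\rho n}\,s_n(h)+\varepsilon_n(h),\qquad
|\varepsilon_n(h)|\le\frac{2c\rho}{n}\max_{i\le n}|h(\xi_i)|. \tag{3}
$$

**Corollary 1.** *Let the $\xi_i$ have common law $P_0$ and arbitrary dependence. If $|h|\le M$ for all $h$ in a class $\mathcal H$, where $P_0M^2<\infty$, then $\sqrt n\sup_{h\in\mathcal H}|\varepsilon_n(h)|\to0$ almost surely.*

*Proof.* We argue as in [10, Lemma 3]. For each $\epsilon>0$, we have $\sum_n\mathbb P(M(\xi_n)^2>\epsilon n)\le P_0M^2/\epsilon$. By Borel–Cantelli, $M(\xi_n)/\sqrt n\to0$ almost surely, and so $\max_{i\le n}M(\xi_i)/\sqrt n\to0$. Now apply (3). ∎

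### 2.2 From Linearization to Coverage

**Proposition 1.** *Let $P_0\psi=0$ and $0<\sigma^2:=P_0\psi^2<\infty$. Suppose that the remainder $\kappa(P):=T(P)-T(P_0)-P\psi$ satisfies*

$$
\sqrt n\sup_{P\in\mathcal P_n}|\kappa(P)|=o_P(1). \tag{4}
$$

*Then, for a standard normal $N$,*

$$
\sqrt n\,\big(l_n-T(P_0),\ u_n-T(P_0)\big)\Rightarrow\sigma\,\big(N-\sqrt\rho,\ N+\sqrt\rho\big), \tag{5}
$$

*and (1) holds. If $C_n$ is an interval, then also $\mathbb P(T(P_0)\in C_n)\to\mathbb P(\chi_1^2\le\rho)$.*

*Proof.* By (4) and Corollary 1 for the class $\{\psi,-\psi\}$, the two coordinates on the left of (5) equal

$$
G_n\psi\mp\sqrt\rho\,s_n(\psi)+o_P(1).
$$

Since $G_n\psi\Rightarrow\sigma N$ and $s_n(\psi)\to\sigma$ almost surely, Slutsky's lemma gives (5). As $N$ has no atoms, both $(l_n,u_n)$ and $[l_n,u_n]$ contain $T(P_0)$ with limiting probability $\mathbb P(|N|\le\sqrt\rho)$. If $C_n$ is an interval, it lies between these two sets. ∎

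The limit (5) also gives the one-sided coverage $\mathbb P(T(P_0)\le u_n)\to\mathbb P(N\ge-\sqrt\rho)$. It remains to verify (4).

## 3 Inference for Stochastic Optimization

Write $\ell_x=\ell(x;\cdot)$. The conditions on the loss are those of [5, §3.1].

**Assumption B.** The set $\mathcal X\subset\mathbb R^d$ is compact. For some norm and some measurable $M$ with $P_0M^2<\infty$, we have $|\ell_x-\ell_y|\le M\|x-y\|$ for all $x,y\in\mathcal X$. Also $P_0\ell_{x_0}^2<\infty$ for some $x_0\in\mathcal X$, and hence for all of them.

**Theorem 1** (Duchi, Glynn and Namkoong). *Let Assumptions A and B hold. Suppose that $x\mapsto P_0\ell_x$ has a unique minimizer $x^\star$, and that $\sigma^2:=\operatorname{Var}_{P_0}(\ell_{x^\star})>0$. Then*

$$
\lim_{n\to\infty}\mathbb P\big(T_{\rm opt}(P_0)\in\{T_{\rm opt}(P):P\in\mathcal P_n\}\big)=\mathbb P(\chi_1^2\le\rho).
$$

*Moreover, (1) and (5) hold for $T=T_{\rm opt}$. They remain true when $u_n$ is replaced by the robust value $\bar u_n:=\inf_{x\in\mathcal X}\sup_{P\in\mathcal P_n}P\ell_x$.*

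The proof is in Appendix B. It uses independence only through the strong law and the central limit theorem for $x\mapsto G_n\ell_x$. It therefore applies to any stationary ergodic sequence satisfying that central limit theorem, for which [4] gives mixing conditions. If the limit process has variance $\tau^2$ at $x^\star$, the coverage tends to $\mathbb P(\tau^2\chi_1^2\le\rho\sigma^2)$, as in [5, §3.2].

## 4 General Results

### 4.1 Hadamard Differentiable Functionals

Let $\mathcal H\subset L^2(P_0)$ be a class of functions with $\sup_h|P_0h|<\infty$ and $\sup_h|h(\xi)|<\infty$ for each $\xi$. The square-integrable envelope assumed in [5] implies both bounds. Let $\ell^\infty(\mathcal H)$ be the space of bounded real functions on $\mathcal H$ with the supremum norm. Let $\mathcal P$ be the set of probability measures $P$ for which $h\mapsto Ph$ belongs to this space.

The class is *$P_0$-Donsker* if $G_n\Rightarrow G$ in $\ell^\infty(\mathcal H)$ for a tight Borel element $G$. We say that $G$ *takes values in* $B$ if $B$ contains a Borel set of full measure for the law of $G$. By tightness, $B$ then contains compact sets of measure arbitrarily close to one.

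Let $B\subset\mathcal M$ be linear subspaces of $\ell^\infty(\mathcal H)$ with $\mathcal P\subset\mathcal M$. Neither need be closed. In [5], $\mathcal M$ is the space of signed measures bounded on $\mathcal H$.

**Assumption C.** The functional $T:\mathcal P\to\mathbb R$ is Hadamard differentiable at $P_0$ tangentially to $B$, with a derivative $dT$ that is linear and continuous on $\mathcal M$. That is, for $Q_k\in\mathcal P$ and positive $t_k\to0$,

$$
\frac{Q_k-P_0}{t_k}\to H\in B\quad\text{implies}\quad\frac{T(Q_k)-T(P_0)}{t_k}\to dT(H).
$$

Further, $T$ has an influence function $\psi$ with $P_0\psi=0$ and $0<\sigma^2:=P_0\psi^2<\infty$, meaning that $dT(Q-P_0)=Q\psi$. We need this identity only for finitely supported $Q$.

**Theorem 2** (Duchi, Glynn and Namkoong). *Let Assumptions A and C hold, and let $\mathcal H$ be $P_0$-Donsker with a limit $G$ that takes values in $B$. Then (1) and (5) hold. If $C_n$ is an interval, as it is when $T$ is continuous along segments of $\mathcal P_n$, then*

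$$
\lim_{n\to\infty}\mathbb P\big(T(P_0)\in\{T(P):P\in\mathcal P_n\}\big)=\mathbb P(\chi_1^2\le\rho).
$$

The proof is in Appendix C. Differentiability controls $\kappa$ near compact subsets of $B$, so the task is to place all the points $\sqrt n(P_v-P_0)$, $v\in V_n$, near one such set. These points depend linearly on the weights $\mathbf 1+v$. The empirical process with weights $\mathbf 1$, or with typical Gaussian weights, is already near a compact subset of $B$. We show that every $\mathbf 1+v$ is a bounded linear combination of three such weight vectors.

### 4.2 The Implicit Conditions

The first condition is $\sigma^2>0$ in Theorem 1. It appears in the general theorem of [5] but is not repeated for optimal values. Without it, the loss $\ell\equiv0$ on a one-point set $\mathcal X$ gives coverage one.

The second is that the confidence set is an interval. The general theorem of [5] is printed for $C_n$, while its proof treats the endpoints $l_n$ and $u_n$. The third is that $B$ is a linear space, which is implicit when [5] calls the derivative linear on $B$.

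To see that these two are needed, let $P_0=\mathsf N(0,I_2)$, let $\mathcal H$ consist of the two coordinate functions, and let $(m_1,m_2)$ denote the mean of $P$. Let $E_j$ be the event that some $P\in\mathcal P_n$ has $m_j=0$. The events $E_1$ and $E_2$ are independent. By Proposition 1, each has limiting probability $q:=\mathbb P(\chi_1^2\le\rho)$.

**Example 1 (a range with a gap).** Let $T=m_1$ when $m_1\ne0$, and $T=m_2^2$ otherwise. Since $|T-m_1|\le m_2^2$, Assumption C holds with $B=\mathbb R^2$. But $T(P_0)=0$ lies in $C_n$ only on $E_1\cap E_2$, whose probability tends to $q^2<q$. The interval $[l_n,u_n]$ still has limiting coverage $q$, by Theorem 2.

**Example 2 (a nonlinear tangent set).** Let $T=m_1$ when $m_2\ne0$, and $T=0$ otherwise. This functional has derivative $H\mapsto H_1$ tangentially to the set $\{H:H_2\ne0\}$, in which $G$ takes values. Yet $0\in C_n\subset[l_n,u_n]$ on $E_1\cup E_2$, whose probability tends to $2q-q^2>q$.

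## 5 Conclusion

Exact coverage rests on two deterministic properties of the weight set $V_n$, both given by Lemma 1. Its support function is nearly Euclidean on centered vectors with no dominant coordinate, which produces the $\chi_1^2$ limit. It also lies in a Euclidean ball whose radius does not grow with $n$, which lets us linearize smooth functionals over it.

Our argument for general functionals uses independence through the multiplier theorem. We have not treated the extension to mixing sequences in [5, §7.3], nor the results of [5] on consistency and on nonunique minimizers.

## References

1. P. Bertail. Empirical likelihood in some semiparametric models. *Bernoulli* 12(2):299–331, 2006.
2. P. Bertail, E. Gautherat and H. Harari-Kermadec. Empirical $\varphi^*$-divergence minimizers for Hadamard differentiable functionals. In *Topics in Nonparametric Statistics*, Springer, 2014.
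3. J. Blanchet and A. Shapiro. Statistical limit theorems in distributionally robust optimization. arXiv:2303.14867, 2023.
4. P. Doukhan, P. Massart and E. Rio. Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 31(2):393–427, 1995.
5. J. C. Duchi, P. W. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. arXiv:1610.03425, 2016. Section numbers refer to the revised arXiv text.
6. J. C. Duchi and H. Namkoong. Variance-based regularization with convex objectives. arXiv:1610.02581, 2016.
7. H. Lam. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. arXiv:1605.09349, 2016.
8. H. Namkoong. Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743, 2026.
9. A. B. Owen. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75(2):237–249, 1988.
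10. A. B. Owen. Empirical likelihood ratio confidence regions. *Ann. Statist.* 18(1):90–120, 1990.
11. A. Shapiro. Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30:169–186, 1991.
12. A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342, 2026.
13. M. S. Talebi and O.-A. Maillard. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. In *Algorithmic Learning Theory*, 2018.
14. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
15. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
16. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A. Proof of Lemma 1

We first find $c$ such that

$$
f(1+t)\ge\frac{t^2}{1+c|t|}\quad(t\in\mathbb R),\qquad
f(1+t)\le t^2(1+c|t|)\quad(|t|\le1/c). \tag{6}
$$

By Taylor's theorem, there is $k>0$ with $|f(1+t)-t^2|\le k|t|^3$ for $|t|\le1/(2k)$. Take $c=4k$. Both inequalities hold on that range, since there $(1-k|t|)(1+4k|t|)\ge1$. At $t=\pm1/(2k)$ we have $f(1+t)\ge|t|/c$. Convexity and $f(1)=0$ extend this bound to all larger $|t|$, and $|t|/c\ge t^2/(1+c|t|)$. This proves (6).

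*Upper bound.* Let $v\in V_n$, let $z\in\mathbb R^n$ be arbitrary, and put $S=\sum_i|v_iz_i|$. By Cauchy–Schwarz and (6),

$$
S^2\le\sum_i\frac{v_i^2}{1+c|v_i|}\cdot\sum_iz_i^2(1+c|v_i|)\le\rho\|z\|_2^2+c\rho\|z\|_\infty S.
$$

For nonnegative numbers, $S^2\le\alpha^2+\beta S$ implies $S\le\alpha+\beta$. Hence

$$
v^\top z\le\sqrt\rho\,\|z\|_2+c\rho\|z\|_\infty .
$$

For $v\neq0$, the choice $z=v/\|v\|_2$ gives $\|v\|_2\le R$.

*Lower bound.* Let $\mathbf 1^\top z=0$ and $z\ne0$, the case $z=0$ being trivial. Put

$$
s=\|z\|_2,\qquad b=c\sqrt\rho\,\|z\|_\infty,\qquad v=\frac{\sqrt\rho\,z}{s+b}.
$$

Then $\mathbf 1^\top v=0$ and $c|v_i|\le b/(s+b)\le\min\{1,b/s\}$. By (6),

$$
\sum_if(1+v_i)\le\frac{\rho s^2}{(s+b)^2}\Big(1+\frac bs\Big)\le\rho.
$$

So $v\in V_n$, and

$$
v^\top z=\frac{\sqrt\rho\,s^2}{s+b}\ge\sqrt\rho\,(s-b)=\sqrt\rho\,\|z\|_2-c\rho\|z\|_\infty. \qquad ∎
$$

## Appendix B. Proof of Theorem 1

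We use the central limit theorem for Lipschitz families.

**Lemma 2** ([15, Example 19.7]). *Under Assumption B, the processes $x\mapsto G_n\ell_x$ converge weakly, in the supremum norm on $\mathcal X$, to a centered Gaussian process $W$ with continuous paths.*

Take $\psi=\ell_{x^\star}-P_0\ell_{x^\star}$ and $d_x=\ell_x-\ell_{x^\star}$. The remainder in Proposition 1 is

$$
\kappa(P)=T_{\rm opt}(P)-P\ell_{x^\star}=\inf_{x\in\mathcal X}Pd_x\le0.
$$

For $v\in V_n$, Cauchy–Schwarz and $\|v\|_2\le R$ give $\sqrt n\,|(P_v-\widehat P_n)d_x|\le R(\widehat P_nM^2)^{1/2}\|x-x^\star\|$. Therefore, for all $P\in\mathcal P_n$ and $x\in\mathcal X$,

$$
\sqrt n\,Pd_x\ge\sqrt n\,P_0d_x-\omega_n(\|x-x^\star\|), \tag{7}
$$

where

$$
\omega_n(\delta):=\sup_{\|y-x^\star\|\le\delta}|G_nd_y|+R\delta\,(\widehat P_nM^2)^{1/2}.
$$

By Lemma 2 and the strong law,

$$
\omega_n(\delta)\Rightarrow\omega(\delta):=\sup_{\|y-x^\star\|\le\delta}|W(y)-W(x^\star)|+R\delta\,(P_0M^2)^{1/2}.
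$$

Continuity of $W$ gives $\omega(\delta)\to0$ almost surely as $\delta\downarrow0$.

Fix $\delta>0$. Where $\|x-x^\star\|\ge\delta$, compactness and uniqueness keep the continuous function $P_0d_x$ above a positive constant. Since $\omega_n(\operatorname{diam}\mathcal X)=O_P(1)$, the right side of (7) is positive for all these $x$ with probability tending to one. For every other $x$ it is at least $-\omega_n(\delta)$, because $P_0d_x\ge0$. Hence, for each $\epsilon>0$,

$$
\limsup_n\mathbb P^*\Big(\sqrt n\sup_{P\in\mathcal P_n}|\kappa(P)|\ge\epsilon\Big)\le\mathbb P(\omega(\delta)\ge\epsilon).
$$

Letting $\delta\downarrow0$ proves (4).

Each $\ell(\cdot;\xi_i)$ is bounded, so $v\mapsto T_{\rm opt}(P_v)$ is Lipschitz on the convex set $V_n$. Thus $C_n$ is an interval, and all conclusions of Proposition 1 apply. Finally,

$$
u_n\le\bar u_n\le\sup_{P\in\mathcal P_n}P\ell_{x^\star}\le u_n+\sup_{P\in\mathcal P_n}|\kappa(P)|,
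$$

so $\sqrt n(\bar u_n-u_n)=o_P(1)$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Gaussian weights

For a given sample, define the linear map $L_n:\mathbb R^n\to\ell^\infty(\mathcal H)$ by

$$
L_nw:=\frac1{\sqrt n}\sum_{i=1}^nw_i(\delta_{\xi_i}-P_0).
$$

Then $L_n\mathbf 1=G_n$, and $L_n(\mathbf 1+v)=\sqrt n(P_v-P_0)$ for $v\in V_n$. We use the Gaussian case of the unconditional multiplier central limit theorem.

**Lemma 3** ([16, Theorem 2.9.2]). *If $\mathcal H$ is $P_0$-Donsker with limit $G$, and $g\sim\gamma_n$ is independent of the sample, then $L_ng\Rightarrow G$ in $\ell^\infty(\mathcal H)$.*

The next lemma takes us from most weight vectors to all bounded ones.

**Lemma 4.** *Let $A\subset\mathbb R^n$ be a Borel set with $\gamma_n(A)\ge1/2$. Every $v\in\mathbb R^n$ can be written as $v=a(w-w')$ with $w,w'\in A$ and $|a|\le\|v\|_2$.*

*Proof.* We may assume $v\ne0$. By rotation invariance and Fubini's theorem, some line parallel to $v$ meets $A$ in a set of one-dimensional standard Gaussian measure at least $1/2$. The Gaussian density is at most $1/\sqrt{2\pi}<1/2$, so this set has length greater than one. It therefore contains points $w,w'$ with $\|w-w'\|_2\ge1$, and $w-w'$ is parallel to $v$. ∎

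### C.2 Linearization over the ball

By Proposition 1, it suffices to prove (4). Fix $\epsilon\in(0,1)$ and a compact $K\subset B$ with $\mathbb P(G\notin K)\le\epsilon$. The set

$$
K':=\{H+a(H'-H''):\ H,H',H''\in K,\ |a|\le R\}
$$

is compact and lies in the linear space $B$.

*Step 1: the remainder is small near $K'$.* There is $\delta>0$ such that, for all $n\ge1/\delta$ and all finitely supported probability measures $Q$,

$$
\operatorname{dist}\big(\sqrt n(Q-P_0),K'\big)\le(1+2R)\delta\quad\text{implies}\quad\sqrt n\,|\kappa(Q)|\le\epsilon. \tag{8}
$$

Otherwise, choose a counterexample $(n_k,Q_k)$ for each $\delta=1/k$. By compactness, $H_k:=\sqrt{n_k}(Q_k-P_0)$ converges along a subsequence to some $H\in K'\subset B$. Along it, Assumption C gives

$$
\sqrt{n_k}\,\kappa(Q_k)=\sqrt{n_k}\big(T(Q_k)-T(P_0)\big)-dT(H_k)\to dT(H)-dT(H)=0,
$$

which is a contradiction.

*Step 2: most weights land near $K$.* Define the sample-dependent open set

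$$
A_n:=\{w\in\mathbb R^n:\operatorname{dist}(L_nw,K)<\delta\}.
$$

Both $L_n\mathbf 1$ and $L_ng$ converge weakly to $G$. By the portmanteau theorem, $\mathbb P^*(\mathbf 1\notin A_n)$ and $\mathbb P^*(g\notin A_n)$ each have limit superior at most $\epsilon$. Markov's inequality and Fubini's inequality for outer expectations, $\mathbb E^*_\xi\mathbb E^*_g\le\mathbb E^*$ [16, Lemma 1.2.6], give

$$
\mathbb P^*\big(\gamma_n(A_n)<1/2\big)\le2\,\mathbb E^*\gamma_n(A_n^c)\le2\,\mathbb P^*(g\notin A_n).
$$

So, outside an event of outer probability at most $3\epsilon+o(1)$,

$$
\mathbf 1\in A_n\qquad\text{and}\qquad\gamma_n(A_n)\ge1/2. \tag{9}
$$

*Step 3: the whole ball lands near $K'$.* Fix a sample satisfying (9), and take any $v\in V_n$. By Lemmas 1 and 4, $v=a(w-w')$ with $w,w'\in A_n$ and $|a|\le R$. Hence

$$
\sqrt n(P_v-P_0)=L_n\mathbf 1+a(L_nw-L_nw')
$$

lies within $(1+2R)\delta$ of $K'$. By (8), $\sqrt n\,|\kappa(P_v)|\le\epsilon$ once $n\ge1/\delta$. Since $v$ was arbitrary,

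$$
\limsup_n\mathbb P^*\Big(\sqrt n\sup_{P\in\mathcal P_n}|\kappa(P)|>\epsilon\Big)\le3\epsilon .
$$

As $\epsilon$ was arbitrary, this proves (4). ∎
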